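# FEW TOKENS FORCE HIGH DIMENSION IN EVERY ATTENTION HEAD WITH THE EXTENSION PROPERTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hard-attention head that answers every relational query on $k$ tokens cannot economize on both tokens and dimension. We prove that a thresholded dot-product head with the $k$-extension property on at most $2^{k+s}$ tokens, $1\le s\le k$, has dimension $\Omega(k^2/(s\log k))$. Nothing is assumed about its embeddings, threshold or precision. At the budget $O(k^22^k)$ that suffices for a random graph, the bound is $\Omega(k^2/\log^2k)$. A second bound, $\Omega(k(k/s)^{1/7})$, excludes linear dimension on $2^{(1+o(1))k}$ tokens. Both follow from packing theorems for nearly uncorrelated halfspaces.

The lower bounds also apply to directed heads with a one-sided form of the property. For these we construct heads of dimension $k^{1+o(1)}(k/s)^{3/2}$ whenever $10\log k\le s\le k$. In that range their least dimension is therefore $k^{1+o(1)}$ exactly when $s=k^{1-o(1)}$. We do not settle whether linear dimension is possible on $2^{\gamma k}$ tokens for a fixed $\gamma>1$.

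## 1 INTRODUCTION

No choice of embeddings lets a head of dimension $k^{2-\Omega(1)}$ answer all $k$-token queries with as few tokens as a random graph uses. A query names disjoint sets $A,B$ of at most $k$ tokens in total, and asks for another token adjacent to all of $A$ and none of $B$. A graph answering every query has the *$k$-extension property*, the finite form of the property that defines the Rado graph. More than $2^k$ vertices are necessary, and $O(k^22^k)$ suffice for a random graph (Erdős & Rényi, 1963; Bonato, 2009).

Anonymous (2026) asked what dimension the property requires when adjacency is a thresholded inner product. For arbitrary heads they proved $d\ge k$. For independent Gaussian embeddings on $2^{\Theta(k)}$ tokens they placed the answer between $\Omega(k^2/\log k)$ and $O(k^2)$. They conjectured that some other head achieves $O(k)$, and observed that a refutation might lie beyond the known sign-rank methods.

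We show that the answer depends on a quantity hidden by the notation $2^{\Theta(k)}$: the *surplus* $s=\log n-k$, where $n$ is the number of tokens. When the surplus is logarithmic, the nearly quadratic barrier holds for every head. Logarithms are to base 2.

### 1.1 Our Results

**The Token–Dimension Trade-off.** We work with the *$k$-selection property*: for every query $(A,B)$, some other token attends to all of $A$ and none of $B$. For a symmetric head this is the $k$-extension property. For a head inducing a tournament it is the directed $k$-extension property.

**Theorem 1.1** (restated as Theorem 4.3). *Let $k\ge2$ and $1\le s\le k$. Every symmetric or directed head with the $k$-selection property on at most $2^{k+s}$ tokens has dimension*
$$d\ \ge\ c\,\max\left\{\frac{k^2}{s\log k},\ k\left(\frac ks\right)^{1/7}\right\},$$
*where $c>0$ is an absolute constant.*

**Scarce Witnesses.** With more tokens a head can escape Theorem 1.1. Low dimension then forces some query to receive much less than its fair share $2^{-k}n$ of witnesses.

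**Theorem 1.2** (restated as Theorem 4.2). *Let $1\le s\le k/48$. If a head on $n$ tokens has the $k$-selection property and every query of size $k$ has at least $2^{-k-s}n$ witnesses, then $d=\Omega\big(k\log n/(s\log\log n)\big)$.*

**Packing Halfspaces.** Both theorems rest on a statement about sign-rank alone.

**Theorem 1.3** (restated in Theorem 3.2). *Suppose a sign matrix of sign-rank at most $d$ has $N$ columns whose pairwise correlations are at most $\varepsilon\le1/16$ in absolute value. Then $N\le(13d)^{8+192\varepsilon d}$.*

**A Converse for Directed Heads.** When query and key vectors are separate, the excess of $d$ over $k$ is governed by a power of $k/s$.

**Theorem 1.4** (restated as Theorem 5.3). *For large $k$ and $10\log k\le s\le k$, some directed head of dimension $k(k/s)^{3/2}\,2^{O(\sqrt{\log k})}$ has the $k$-selection property on at most $2^{k+s}$ tokens.*

### 1.2 Our Techniques

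**From Queries to Codes.** Adding two tokens to a query, with their least popular sign pattern, leaves at most a quarter of the witnesses. It leaves fewer if the two tokens are correlated. A head with small surplus cannot afford this extra loss $k/2$ times. So over some set of witnesses, almost all of its tokens are pairwise nearly uncorrelated.

**Projections with a Large Value.** With unbounded precision, a column of signs may have only a tiny projection onto the linear functions in the $L^2$ norm. The projection nevertheless takes a value of constant size somewhere. In Forster's isotropic position, a $1/\mathrm{poly}(d)$ fraction of the columns do so at the same row. Restricting to these columns raises the squared norm of the average column by $\Omega(1/d)$. We then renormalize and repeat. A separate counting argument, with one halfspace correlated with many columns at once, gives a bound free of $\log d$.

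**Routing Through a Tree.** The construction lets coordinates of very different magnitudes compete, so that each score is decided by one leaf of a tree. Shifting the children at each level provides many routings of a $k$-set, and different shifts read different data. Every $k$-set then has a routing that needs only a few corrections.

### 1.3 Other Related Work

**Sign-Rank.** Hatami et al. (2022) analyze three lower-bound methods. Two of them, VC dimension and monochromatic rectangles, give at most $O(\log n)$ on $n$ tokens, which here is $O(k)$. The third is due to Forster (2002). Sherstov (2008) used it to bound the statistical query dimension of halfspaces by $O(d^2)$. That result is the closest we know to Theorem 1.3, and it is sharper when $\varepsilon\le1/N$. For larger $\varepsilon$, the spectral argument guarantees only $d=\Omega(\varepsilon^{-1/2})$, however many columns there are. Recent methods include the topological bounds of Frick et al. (2026) and the density increment of Bindua et al. (2026) for approximate sign-rank.

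**Packing and Isotropic Position.** Haussler (1995) gives $N\le2^{O(d)}$ in the setting of Theorem 1.3, with no gain as $\varepsilon\to0$. Alon (2009) bounds nearly orthogonal families in terms of ordinary rank. Repeated use of isotropic position appears in Hopkins et al. (2020) and Diakonikolas et al. (2021).

**Universal Sets.** Without a dimension constraint, our counting problem is that of Kleitman & Spencer (1973), and conditioning on unpopular patterns is a standard step there. Splitting a $k$-set at listed cut points comes from Naor et al. (1995). Letting one monomial dominate a sum is the basic device of tropical geometry (Viro, 2001).

**Retrieval.** If every $k$-set may have its own query vector, dimension $O(k)$ suffices (Alon et al., 1985). Larger lower bounds then need a further condition, such as a margin (Bangachev et al., 2026). We restrict the number of query vectors and impose no margin.

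### 1.4 Discussion

The Gaussian lower bound of Anonymous (2026) covers one distribution of embeddings at every budget. Theorem 1.1 covers all embeddings and weakens as the budget grows, so neither statement contains the other. Theorem 1.4 shows that the weakening is unavoidable for directed heads. Dimension $k^{1+o(1)}$ is available to them, but only with $2^{k^{1-o(1)}}$ times as many tokens as the counting bound requires.

### 1.5 Open Problems

**A Fixed Exponent.** Conjecture 5.10 of Anonymous (2026) asks for dimension $C_{\rm lin}k$ on $2^{\gamma k}$ tokens. Theorem 1.1 forces $C_{\rm lin}=\Omega((\gamma-1)^{-1/7})$ for $1<\gamma\le2$. It does not decide the conjecture itself.

**The Power of $k/s$.** For directed heads the correct power lies between $1$ and $3/2$. For symmetric heads on $O(k^22^k)$ tokens, we place the least dimension between $\Omega(k^2/\log^2k)$ and $O(k^4)$.

## 2 PRELIMINARIES

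### 2.1 Heads and Queries

**Definition 2.1.** A *$d$-dimensional head* on a finite token set $V$ consists of vectors $x_v,y_v\in\mathbb R^d$ for $v\in V$ and a threshold $\tau$. Token $z$ *attends* to $v$ if $\langle x_z,y_v\rangle\ge\tau$. The head is *symmetric* if $x_v=y_v$ for all $v$, and we say *directed* when no such condition is imposed. Its *attention matrix* has entry $+1$ at $(z,v)$ if $z$ attends to $v$, and $-1$ otherwise.

**Definition 2.2.** A *query* is a pair of disjoint sets $A,B\subseteq V$, and its size is $|A\cup B|$. A *witness* is a token outside $A\cup B$ that attends to all of $A$ and none of $B$. A head has the *$k$-selection property* if every query of size at most $k$ has a witness.

### 2.2 Sign-Rank and Correlation

The *sign-rank* $\mathrm{sr}(M)$ of $M\in\{\pm1\}^{X\times Y}$ is the least rank of a real matrix with nonzero entries having the signs of $M$. We regard a column $M_y$ as a function on $X$. For functions we use the normalized inner product $\langle f,g\rangle=|X|^{-1}\sum_xf(x)g(x)$ and its norm. The *correlation* of two columns is their inner product. For nonempty $Z\subseteq Y$, write $m_Z=|Z|^{-1}\sum_{y\in Z}M_y$.

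**Fact 2.3** (standard; see Anonymous, 2026). *The attention matrix of a $d$-dimensional head has sign-rank at most $d+1$. If the head has the $k$-selection property, that sign-rank is at least $k$, and $|V|\ge2^k+k$.*

**Fact 2.4** (Forster, 2002). *Let $(u_x)$ be a finite family of at least $d$ vectors in $\mathbb R^d$, every $d$ of which are linearly independent. For some invertible $T$, the unit vectors $\hat u_x=Tu_x/\|Tu_x\|$ satisfy $\mathbb E_x\,\hat u_x\hat u_x^\top=I/d$, where $x$ is uniform.*

**Fact 2.5** (Haussler, 1995). *Let $\mathcal H\subseteq\{\pm1\}^X$ have VC dimension at most $d$, and let $0<\eta<1$. There is $\mathcal N\subseteq\mathcal H$ of size at most $e(d+1)(2e/\eta)^d$ such that every member of $\mathcal H$ differs from some member of $\mathcal N$ on at most an $\eta$ fraction of $X$.*

**Fact 2.6** (Davidson & Szarek, 2001). *For $k\le d$ and $t>0$, the singular values of a $k\times d$ standard Gaussian matrix all lie within $\sqrt k+t$ of $\sqrt d$, except with probability at most $2e^{-t^2/2}$.*

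## 3 PACKING NEARLY UNCORRELATED HALFSPACES

A matrix of small sign-rank always has a large set of columns that lean in a common direction.

**Theorem 3.1** (proved in Appendix A). *Let $M\in\{\pm1\}^{X\times Y}$ have sign-rank at most $d$. For every integer $j\ge0$ there is a nonempty $Z\subseteq Y$ with*
$$|Z|\ge(13d)^{-3j}|Y|\qquad\text{and}\qquad\|m_Z\|^2\ge\min\left\{\frac18,\frac{j}{64d}\right\}.$$

This gives the first packing bound below. The second has a worse dependence on $\varepsilon$ but no factor $\log d$.

**Theorem 3.2** (contains Theorem 1.3; proved in Appendix A). *Let $M$ have sign-rank at most $d$ and $N$ columns, with all pairwise correlations in $[-\varepsilon,\varepsilon]$.*

1. *If $\varepsilon\le1/16$, then $N\le(13d)^{8+192\varepsilon d}$.*
2. *If $t\ge2$ is an integer and $\varepsilon\le1/(128t^3)$, then $\log N\le C(1+d/\sqrt t)\log t$, for an absolute constant $C$.*

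Theorem 3.1 also applies to restricted isometries with $\pm1$ entries.

**Corollary 3.3** (proved in Appendix A). *Let $k\ge17$. Let $M$ have sign-rank at most $d$ and $N$ columns, and suppose that $\|\sum_{y\in S}M_y\|^2\le2k$ for every $k$-set $S$ of columns. Then $N\le k(13d)^{3+384d/k}$.*

**Remark 3.4.** For $N\ge2k$, a random sign matrix with $O(k\log(N/k))$ rows satisfies this hypothesis with high probability (Baraniuk et al., 2008). So once $N\ge k(13d)^6$, the resulting lower bound on $d$ is optimal up to $O(\log d)$. Sign-rank cannot be replaced by VC dimension in this section, since a Hadamard matrix has $N$ orthogonal columns and VC dimension at most $\log N$.

## 4 THE TOKEN–DIMENSION TRADE-OFF

The link between queries and packing uses no geometry.

**Lemma 4.1** (proved in Appendix A). *Let $k\ge2$ and $s>0$. Suppose a sign matrix has $n\ge k$ columns, and every sign pattern on every $k$ columns appears in at least a $2^{-k-s}$ fraction of the rows. Then some submatrix with at least one row and at least $n-k$ columns has all pairwise column correlations in $[-3s/k,3s/k]$.*

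**Theorem 4.2** (restatement of Theorem 1.2; proved in Appendix A). *Let $1\le s\le k/48$. Suppose a $d$-dimensional head on $n$ tokens has the $k$-selection property, with at least $2^{-k-s}n$ witnesses for every query of size $k$. Then $d\ge c\,k\log n/(s\log\log n)$, for an absolute constant $c>0$.*

When $n\le2^{k+s}$, a single witness per query meets this hypothesis.

**Theorem 4.3** (restatement of Theorem 1.1; proved in Appendix A). *Let $k\ge2$ and $1\le s\le k$. A $d$-dimensional head with the $k$-selection property on at most $2^{k+s}$ tokens satisfies*
$$d\ge \frac{c\,k^2}{s\log k}\qquad\text{and}\qquad d\ge c\,k(k/s)^{1/7},$$
*for an absolute constant $c>0$.*

Every square sign matrix of sign-rank $d$ is the attention matrix of a $d$-dimensional directed head. The same bounds therefore hold for the sign-rank of every diagonal completion of every graph with the $k$-extension property on at most $2^{k+s}$ vertices.

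Polynomial dimension does suffice at the budget of the random graph.

**Proposition 4.4** (proved in Appendix A). *For every $k\ge2$, some symmetric head of dimension $O(k^4)$ and threshold $0$ has the $k$-extension property on $O(k^22^k)$ tokens.*

## 5 DIRECTED HEADS WITH SMALL SURPLUS

The construction uses one operation, which chooses among several matrices by a monotone rule.

**Lemma 5.1** (monotone switching; proved in Appendix A). *Let $M^0,\dots,M^{q-1}\in\{\pm1\}^{X\times Y}$ and $z\colon Y\to\mathbb R$. Let $J\colon X\times Y\to\{0,\dots,q-1\}$ be, for each fixed $x$, a nondecreasing function of $z(y)$. Then the matrix $M_{xy}=M^{J(x,y)}_{xy}$ satisfies $\mathrm{sr}(M)\le\sum_j\mathrm{sr}(M^j)$.*

We use it at the internal nodes of the tree, and again to build the leaves.

**Lemma 5.2** (proved in Appendix A). *The matrix $\big((-1)^{\alpha\cdot a}\big)$, indexed by $\alpha,a\in\mathbb F_2^{2m}$, has sign-rank less than $2^{m+1}$.*

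**Theorem 5.3** (restatement of Theorem 1.4; proved in Appendix A). *For all sufficiently large $k$ and all $10\log k\le s\le k$, there is a directed head with threshold $0$ and dimension at most $k(k/s)^{3/2}2^{O(\sqrt{\log k})}$ that has the $k$-selection property on $\lfloor2^{k+s}\rfloor$ tokens.*

Theorems 4.3 and 5.3 together identify when almost linear dimension is possible.

**Corollary 5.4.** *Let $10\log k\le s(k)\le k$. The least dimension of a directed head with the $k$-selection property on at most $2^{k+s(k)}$ tokens is $k^{1+o(1)}$ if and only if $s(k)=k^{1-o(1)}$.*

## A DEFERRED PROOFS

### A.1 Packing

**Proof of Theorem 3.1.** Repeat every row $d$ times, which changes neither the sign-rank nor any norm. It suffices to prove the following step and iterate it from $Z=Y$:

> If $\|m_Z\|^2\le1/8$, then some $Z'\subseteq Z$ has $|Z'|\ge(13d)^{-3}|Z|$ and $\|m_{Z'}\|^2\ge\|m_Z\|^2+1/(64d)$.

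*Normalization.* Put $m=m_Z$ and $X_0=\{x:|m(x)|\le1/2\}$. Markov's inequality gives $|X_0|\ge|X|/2$, and the repetition gives $|X_0|\ge d$. A subscript $0$ will indicate averaging over $X_0$.

Write $M_{xy}=\operatorname{sign}\langle u_x,v_y\rangle$ with vectors in $\mathbb R^d$ and no zero inner product. A small perturbation puts the $u_x$ in general position without changing a sign. Apply Fact 2.4 to $(u_x)_{x\in X_0}$, and let $L$ be the space of functions $x\mapsto\langle\hat u_x,w\rangle$ on $X_0$. Such a function is bounded by $\|w\|$ and has mean square $\|w\|^2/d$. Hence
$$\max_{x\in X_0}|g(x)|\le\sqrt d\,\|g\|_0\qquad\text{for all }g\in L.\tag{1}$$

Taking $w$ proportional to $T^{-\top}v_y$, we obtain $f_y\in L$ with $\|f_y\|_0=1$ and $\operatorname{sign}f_y=M_y$ on $X_0$. Put $\lambda_y=\mathbb E_0|f_y|$. By (1), $1=\mathbb E_0f_y^2\le\sqrt d\,\lambda_y$.

*Each projection is large on many rows.* Let $g_y$ be the orthogonal projection onto $L$ of the restriction of $M_y-m$ to $X_0$. On $X_0$, the function $M_y-m$ has the sign of $f_y$ and absolute value in $[1/2,3/2]$. Therefore
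$$\langle g_y,f_y\rangle_0=\langle M_y-m,f_y\rangle_0\ge\lambda_y/2 .$$
Also $\|g_y\|_0\le3/2$, so (1) gives $|g_yf_y|\le3d/2$ pointwise. If $p_y$ is the fraction of $X_0$ on which $|g_y|\ge1/4$, then $\lambda_y/2\le\lambda_y/4+3dp_y/2$. Thus
$$p_y\ge\frac{\lambda_y}{6d}\ge\frac1{6d^{3/2}}.\tag{2}$$

*Choosing the columns.* Put $\eta=1/(128d)$ and $Z_1=\{y\in Z:\langle M_y-m,m\rangle\ge-\eta\}$. The quantity $\langle M_y-m,m\rangle$ is at most $1$ and has mean zero over $Z$. Hence $|Z_1|/|Z|\ge\eta/(1+\eta)\ge1/(129d)$.

By (2) and averaging, there are $x_0\in X_0$ and $\sigma\in\{\pm1\}$ such that
$$Z'=\{y\in Z_1:\sigma g_y(x_0)\ge1/4\}$$
has at least $|Z_1|/(12d^{3/2})\ge(13d)^{-3}|Z|$ elements.

*The increment.* The projection of $m_{Z'}-m$ onto $L$ is the average of $g_y$ over $Z'$. Its absolute value at $x_0$ is at least $1/4$, so (1) gives $\|m_{Z'}-m\|_0^2\ge1/(16d)$. Since $X_0$ contains at least half the rows, $\|m_{Z'}-m\|^2\ge1/(32d)$. Finally,
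$$\|m_{Z'}\|^2-\|m\|^2=\|m_{Z'}-m\|^2+2\langle m_{Z'}-m,m\rangle\ge\frac1{32d}-2\eta=\frac1{64d}.\qquad\square$$

**Proof of Theorem 3.2, part 1.** Apply Theorem 3.1 with $j=\lceil64\varepsilon d\rceil+1$. Since $\varepsilon\le1/16$, the resulting set has $\|m_Z\|^2\ge\varepsilon+1/(64d)$. Expanding the square gives $\|m_Z\|^2\le\varepsilon+1/|Z|$. So $|Z|\le64d$, and $N\le64d\,(13d)^{3j}\le(13d)^{8+192\varepsilon d}$. $\square$

**Proof of Theorem 3.2, part 2.** We may assume $N\ge t$. Write $M_{xy}=\operatorname{sign}\langle u_x,v_y\rangle$ as before, and put $\theta=1/(8t^{3/2})$. Let $\mathcal H$ consist of the nowhere-zero functions $x\mapsto\operatorname{sign}\langle u_x,w\rangle$. Its VC dimension is at most $d$. Let $\mathcal N$ be given by Fact 2.5 with $\eta=\theta/2$, so that $\log|\mathcal N|=O(d\log t)$.

*Lists are short.* For $h\in\mathcal N$ put $\Lambda(h)=\{y:|\langle M_y,h\rangle|\ge\theta\}$ and $\ell=|\Lambda(h)|$. With suitable signs, Cauchy–Schwarz gives
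$$\ell^2\theta^2\le\Big\|\sum_{y\in\Lambda(h)}\pm M_y\Big\|^2\le\ell+\varepsilon\ell^2 .$$
Since $\varepsilon\le\theta^2/2$, we get $\ell\le2/\theta^2=128t^3$.

*Every $t$-set meets some list in many columns.* Fix distinct columns $y_1,\dots,y_t$ and put $a_{xi}=\langle u_x,v_{y_i}\rangle$. We first balance their scales, by the usual argument from optimal transport. The function
$$\Phi(b)=\mathbb E_x\max_i\big(b_i+\ln|a_{xi}|\big)-\frac1t\sum_ib_i$$
is continuous, is unchanged by adding a constant to all $b_i$, and tends to infinity on the hyperplane $\sum_i b_i=0$. So it has a minimizer $b$. Let $X_i$ be the set of rows at which $i$ attains the maximum, ties allowed. The right derivative of $\Phi$ in coordinate $i$ is $|X_i|/|X|-1/t$, so $|X_i|\ge|X|/t$. After multiplying $v_{y_i}$ by $e^{b_i}$, we have $|a_{xi}|=\max_l|a_{xl}|$ on $X_i$.

Let $\xi_1,\dots,\xi_t$ be independent standard Gaussians and set $h(x)=\operatorname{sign}\sum_i\xi_ia_{xi}$. Almost surely $h\in\mathcal H$. Define
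$$P_i=\Big\{x:|\xi_ia_{xi}|>\Big|\sum_{l\ne i}\xi_la_{xl}\Big|\Big\}.$$
For $x\in X_i$,
$$\Pr[x\in P_i]=\frac2\pi\arcsin\frac{|a_{xi}|}{(\sum_la_{xl}^2)^{1/2}}\ge\frac1{2\sqrt t}.$$
The fraction of $X_i$ lying in $P_i$ is at most $1$ and has at least this mean. So with probability at least $1/(4\sqrt t)$ the fraction is at least $1/(4\sqrt t)$, and then $|P_i|\ge2\theta|X|$.

Replacing $\xi_i$ by $-\xi_i$ preserves both the law of $\xi$ and the set $P_i$. It changes $h$ exactly on $P_i$, where $h=\operatorname{sign}(\xi_i)M_{y_i}$. Hence it changes $\langle M_{y_i},h\rangle$ by $2|P_i|/|X|$. When $|P_i|\ge2\theta|X|$, one of the two values is therefore at least $2\theta$ in absolute value. It follows that
$$\Pr\big[|\langle M_{y_i},h\rangle|\ge2\theta\big]\ge\frac1{8\sqrt t}.$$

So some $h\in\mathcal H$ satisfies $|\langle M_{y_i},h\rangle|\ge2\theta$ for at least $j=\lceil\sqrt t/8\rceil$ indices $i$. Replacing $h$ by its approximation in $\mathcal N$ changes each correlation by at most $\theta$. Thus some list contains $j$ of the chosen columns.

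*Counting.* A uniformly random $t$-set meets a given list in at least $j$ columns with probability at most $\binom tj(128t^3/N)^j$. Therefore $1\le|\mathcal N|(128t^4/N)^j$, and
$$\log N\le\log(128t^4)+\frac{8\log|\mathcal N|}{\sqrt t}.\qquad\square$$

**Proof of Corollary 3.3.** Theorem 3.1 with $j=\lfloor128d/k\rfloor+1$ gives a set $Z$ with $\|m_Z\|^2>2/k$. If $|Z|\ge k$, then $m_Z$ is the average of $m_S$ over the $k$-subsets $S$ of $Z$, and convexity gives $\|m_Z\|^2\le2/k$. So $|Z|<k$, and $N<k(13d)^{3j}$. $\square$

### A.2 The Trade-off

**Proof of Lemma 4.1.** Put $\varepsilon=3s/k$. We build a pattern two columns at a time. Let $W$ be the set of rows showing the pattern built so far, which is nonempty by hypothesis. If all pairs of unused columns have correlation in $[-\varepsilon,\varepsilon]$ over $W$, we are done.

Otherwise take a pair with correlation $\rho$, where $|\rho|>\varepsilon$. Two of its four patterns together occupy a fraction $(1-|\rho|)/2$ of $W$. Append the rarer of these two. This multiplies $|W|$ by at most $(1-\varepsilon)/4$.

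Suppose this happens $\lfloor k/2\rfloor\ge k/3$ times. If $k$ is odd, append one more column with its less frequent sign. The resulting pattern on $k$ columns has frequency at most
$$2^{-k}(1-\varepsilon)^{k/3}\le2^{-k}e^{-s}<2^{-k-s},$$
a contradiction. $\square$

**Proof of Theorem 4.2.** Put $D=d+1$ and $\varepsilon=3s/k\le1/16$. By Fact 2.3, $k\le\log n$ and $n-k\ge n/2$. Lemma 4.1 and part 1 of Theorem 3.2, applied to the attention matrix, give
$$\log n-1\le(8+192\varepsilon D)\log(13D).$$

If $D\ge k\log n$ the claim is immediate. Otherwise $D\le\log^2n$, so $\varepsilon D\ge c_1\log n/\log\log n-1$ for an absolute constant $c_1>0$. This proves the claim once $n$ exceeds an absolute constant. For the remaining $n$, decrease $c$. $\square$

**Proof of Theorem 4.3.** Let $n$ be the number of tokens. By Fact 2.3, $2^k+k\le n\le2^{2k}$ and $d\ge k-1$. The last inequality gives both claims whenever $k/s$ is bounded by an absolute constant. So assume that $k/s$ is large.

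Every query has at least $1\ge2^{-k-s}n$ witnesses, and Theorem 4.2 gives the first bound.

For the second, put $t=\lfloor(k/(384s))^{1/3}\rfloor$, so that $3s/k\le1/(128t^3)$. Lemma 4.1 and part 2 of Theorem 3.2 give
$$k\le\log(n-k)\le C\Big(1+\frac{d+1}{\sqrt t}\Big)\log t .$$
Since $t$ is large and $k\ge t^3$, we have $C\log t\le k/2$. Hence $d+1\ge k\sqrt t/(2C\log t)=\Omega(k(k/s)^{1/7})$. $\square$

**Proof of Proposition 4.4.** We sharpen the cone estimate in the Gaussian argument of Anonymous (2026). For a large integer constant $A$, take $n=Ak^22^k$ independent standard Gaussian embeddings in dimension $d=Ak^4$.

Fix a query of size $k$, and let $\Sigma$ be the Gram matrix of its tokens divided by $d$. By Fact 2.6, the eigenvalues of $\Sigma$ lie in $[(1-1/k)^2,(1+1/k)^2]$ except with probability $2e^{-Ak^2/8}$. In that case the density of $\mathcal N(0,\Sigma)$ at $u$ is at least
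$$(2\pi)^{-k/2}(1+1/k)^{-k}\exp\left(-\frac{\|u\|^2}{2(1-1/k)^2}\right).$$
Every orthant then has probability at least $2^{-k}\big(\frac{k-1}{k+1}\big)^k\ge2^{-k}/9$.

Given the query's embeddings, the scaled score vectors of the other $n-k$ tokens are independent samples from $\mathcal N(0,\Sigma)$. They all fail to be witnesses with probability at most $e^{-Ak^2/18}$. There are at most $(2n)^k=e^{O(k^2+k\log A)}$ queries of size $k$, so a union bound succeeds for large $A$. Smaller queries extend to queries of size $k$. $\square$

### A.3 The Construction

**Proof of Lemma 5.1.** By monotonicity, for each $x$ and $1\le j<q$ there is $\theta_j(x)$ such that $z(y)>\theta_j(x)$ when $J(x,y)\ge j$, and $z(y)<\theta_j(x)$ otherwise. Put
$$e_j(x,y)=jz(y)-\sum_{l\le j}\theta_l(x).$$
As a function of $j$, this increases strictly up to $J(x,y)$ and decreases strictly afterwards.

Let $N^j$ be a real matrix of least rank with the signs of $M^j$. For large $T$, the matrix with entries $\sum_jT^{e_j(x,y)}N^j_{xy}$ has the signs of $M$. Its $j$th summand is $N^j$ with rows and columns rescaled, and so has rank $\mathrm{sr}(M^j)$. $\square$

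**Proof of Lemma 5.2.** Write $\alpha=(\alpha_1,\alpha_2)$ and $a=(a_1,a_2)$ with halves in $\mathbb F_2^m$. Identify $\mathbb F_2^m$ with $\{0,\dots,2^m-1\}$, and let $J=\alpha_2+a_1$ as an integer. This is nondecreasing in $a_1$ and takes $2^{m+1}-1$ values. When $J=j$, the entry equals
$$(-1)^{\alpha_1\cdot(j-\alpha_2)}\,(-1)^{(j-a_1)\cdot a_2},$$
where the subtractions are of integers. Define a factor to be $1$ if its difference is out of range. For fixed $j$ this is a function of $\alpha$ times a function of $a$, so it has rank one. Apply Lemma 5.1. $\square$

**Proof of Theorem 5.3.** Put $n=\lfloor2^{k+s}\rfloor\le2^{2k}$, and
$$R=2^{\lceil\sqrt{\log k}\rceil},\qquad p=\frac{s}{kR^3},\qquad K=\left\lceil\frac{kR^4}{s}\right\rceil .$$
Let $r$ be least with $(R/2)^r\ge k$, and let $m$ be least with $4^m\ge6R/p$. Put $c_i=(R/2)^{r-i}$. Throughout we use that $r=O(\sqrt{\log k})$, that $R=k^{o(1)}$ grows faster than every power of $\log k$, and that $p\ge k^{-2}$ for large $k$.

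*Columns.* Take $K$ rooted trees of depth $r$, in which every internal node has children numbered $0,\dots,2R-1$. There are at most $k^3$ nodes in all. Each of the $n$ columns $y$ receives a uniform *label* $z_v(y)\in[0,1)$ at every internal node $v$. At every node of depth $r-1$ it also receives a uniform nonzero *tag* $a_v(y)\in\mathbb F_2^{2m}$. All these choices are independent.

*Rows.* An *option* consists of a root and shifts $\sigma_0,\dots,\sigma_{r-1}\in\{0,\dots,R-1\}$. A *routing* is an option together with a nondecreasing map $\pi_v\colon[0,1)\to\{0,\dots,R-1\}$ at every internal node. A column $y$ starts at the chosen root. From a node $v$ of depth $i$ it moves to child number $\pi_v(z_v(y))+\sigma_i$.

A row consists of a routing and a vector $\alpha_\ell\in\mathbb F_2^{2m}$ for every leaf $\ell$. If $y$ reaches the leaf $\ell$ with parent $v$, the entry is $(-1)^{\alpha_\ell\cdot a_v(y)}$.

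Apply Lemma 5.2 at the leaves, and Lemma 5.1 at every internal node and at the choice of root. Any finite family of rows then gives sign-rank at most
$$K(2R)^r2^{m+1}=k(k/s)^{3/2}\,2^{O(\sqrt{\log k})}.\tag{3}$$

Say that a routing *resolves* a $k$-set $S$ of columns if, at every leaf, the members of $S$ arriving there have linearly independent tags. We will find a small family of routings that resolves every $S$.

*Repairs.* Fix $S$ and an option. We choose the maps $\pi_v$ from the root downwards, using the default $\pi_v(z)=\lfloor Rz\rfloor$ wherever possible. A *group* is a nonempty set consisting of all members of $S$ that reach one node. Its *parts* are its classes under $y\mapsto\pi_v(z_v(y))$. We maintain that a group at depth $i\le r-1$ has at most $c_i$ members.

Consider a group $G$ at a node $v$ of depth $i$, and put $h=h_i=\lceil c_{i+1}/2\rceil$. Then $|G|\le Rh$. If $i<r-1$, the default is *acceptable* when every part has at most $c_{i+1}$ members. If $i=r-1$, it is acceptable when every part has linearly independent tags. When the default is acceptable, keep it and put $\beta=0$.

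Otherwise let $\beta\ge1$ be least such that every dyadic interval of length $2^{-\beta}$ contains at most $h$ labels of $G$. Scan these intervals from left to right, closing the current part whenever the next interval would take it above $c_{i+1}$ members. A closed part has more than $c_{i+1}/2$ members. Since $|G|\le Rc_{i+1}/2$, at most $R$ parts result. This defines $\pi_v$, and we call it a *repair of precision $\beta$*.

A repair at depth $r-1$ leaves only singletons, whose tags are nonzero. So the final routing resolves $S$.

*The cost of one group.* We claim that for a fixed group, over its labels and tags at $v$,
$$\mathbb E\,2^{h\beta/R}\le1+2p.\tag{4}$$

First we show $\Pr[\beta>0]\le p\,2^{-h/4}$.

- If $i<r-1$, then $c_{i+1}=2h$ and $h\ge R/4$. The size of each default part is binomial with mean at most $h$. Chernoff's bound gives failure probability at most $Re^{-h/3}\le p\,2^{-h/4}$.
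- If $i=r-1$, then $h=1$ and $|G|\le R/2$. Failure requires some $j\ge2$ columns in a common part whose tags sum to zero. This has probability at most
$$\sum_{j\ge2}\binom{R/2}{j}\frac{R^{1-j}}{4^m-1}\le3R\,4^{-m}\le p/2 .$$

Consequently the outcomes $1\le\beta\le R/4$ contribute at most $p$ to the expectation in (4).

If $\beta=t>R/4$, then some $h+1$ labels share a dyadic interval of length $2^{1-t}$. This has probability at most
$$\binom{|G|}{h+1}2^{-(t-1)h}\le\big(2e^2R^22^{-t}\big)^h\le2^{-th/2}.$$
These outcomes contribute at most $\sum_{t>R/4}2^{-t/4}\le p$. This proves (4).

*Different options read different data.* Keep $S$ fixed. The *$i$-prefix* of an option is its root together with $\sigma_0,\dots,\sigma_{i-1}$. The prefix and the labels at depths less than $i$ determine the groups at depth $i$.

A given column reaches a given node of depth $i$ under at most one $i$-prefix. This is clear for $i=0$. For the inductive step, reaching the parent determines the shorter prefix. That prefix determines the parent's group and hence its map $\pi_v$. The child's number then determines the last shift.

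It follows that distinct pairs of an $i$-prefix and one of its groups use disjoint sets of labels and tags at depth $i$. Given the earlier depths, their values of $\beta$ are independent. There are at most $kKR^i$ such pairs. Let $B_i$ be the sum of their values of $\beta$. By (4),
$$\mathbb E\,2^{h_iB_i/R}\le(1+2p)^{kKR^i}\le2^{3pkKR^i}.$$
By Markov's inequality, except with probability $2^{-3k^2}$,
$$h_iB_i/R\le3pkKR^i+3k^2.\tag{5}$$
There are at most $r2^{2k^2}$ choices of $S$ and $i$. We may therefore fix labels and tags for which (5) always holds.

*A small family of routings.* We have $h_i\ge1$ and $h_i\ge c_{i+1}/2\ge k/R^{i+1}$. By (5), for every $S$ the sum of all repair precisions, averaged over the options, is
$$\sum_{i<r}\frac{B_i}{KR^i}\le r\left(3pkR+\frac{3kR^2}{K}\right)\le\frac{6rs}{R^2}.$$
Choose for each $S$ an option that does at least as well as this average.

A repair of precision $\beta$ is specified by its node, by $\beta$ in unary, and by $R-1$ cut points of $\beta+1$ bits each. This takes at most $3R\beta$ bits. All the repairs for $S$ therefore fit in a string of at most $18rs/R\le s/4$ bits. So a family of at most
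$$KR^r2^{s/4+1}\le k^32^{s/4}$$
routings resolves every $k$-set.

*Signs.* If a routing resolves $S$, then independent uniform vectors $(\alpha_\ell)$ produce a uniform sign pattern on $S$. Draw $3k^22^k$ independent choices of $(\alpha_\ell)$, and combine each with every routing in the family. A given pattern on a given $S$ is missed with probability at most $e^{-3k^2}$. There are at most $2^{2k^2+k}$ such pairs, so some outcome misses none.

Repeat each resulting row $k+1$ times. Since $s\ge10\log k$, the number of rows is at most $6k^62^{k+s/4}\le n$. Add further copies until there are $n$ rows, and identify both rows and columns with $n$ tokens.

Every pattern on every $k$-set now appears in at least $k+1$ rows, so one of those rows belongs to a token outside the set. Smaller queries extend to queries of size $k$. Factoring a real matrix with these signs and with rank at most (3) gives the required head at threshold $0$. $\square$
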